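# Operator Splitting Tournaments: Minimax-Optimal Reinforcement Learning with a Wrong Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much an approximate model is worth in reinforcement learning with general function approximation. A value class $\mathcal F$ that merely contains $Q^*$ does not allow batch learning in large state spaces, and planning with a wrong model leaves a bias. We introduce the *Operator Splitting Tournament* (OS-T), which uses both and has neither defect.

Suppose that the model has $\chi^2$ error at most $\kappa$ per step, and that the data cover it with coefficient $\hat C$. If $\kappa\le1-\gamma$, OS-T finds an $\varepsilon$-optimal policy from $O\big(\hat C\log|\mathcal F|/((1-\gamma)^3\varepsilon^2)\big)$ samples, which is optimal up to a constant. For every finite $\kappa$, its loss after $n$ samples decays as $n^{-\min\{1/2,\ \ln(1/\gamma)/\ln(1+\kappa)\}}$ up to logarithms, and this exponent is optimal. We also give an online version that needs neither resets nor Bellman completeness.

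## 1 Introduction

Suppose that an agent has $n$ transitions from a system with dynamics $\mathcal P$. It also has a model $\hat{\mathcal P}$, such as a simulator or the best member of a model class that is too small. The state space is too large for a table, so values are represented in a class $\mathcal F$. How many real transitions does the model save, and how wrong may it be?

Rakhsha et al. (2022) studied the planning version of this question. Their Operator Splitting Value Iteration (OS-VI) plans with $\hat{\mathcal P}$, corrects the reward using $\mathcal P$, and converges to the true value function if the model is accurate enough. They also proposed a sample-based variant, OS-Dyna, and left large state spaces to future work. The planning guarantees have since been improved (Rakhsha et al., 2024; De La Vega and Farahmand, 2026). These results count applications of $\mathcal P$ to a function, or propagate assumed errors in them. They do not bound the number of samples.

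The statistical question is difficult because neither of the agent's resources suffices alone. Planning with $\hat{\mathcal P}$ is biased. Knowing that $Q^*\in\mathcal F$, which is called *realizability*, gives no sample bound independent of the number of states, even if the data cover every policy (Foster et al., 2022). The usual remedies assume that something else is represented exactly: the Bellman backups, the density ratios, or the dynamics.

This paper shows that a fixed, wrong model can replace those assumptions. The splitting behind OS-VI indicates where a single transition can distinguish two value functions (Section 2). OS-T turns this into a tournament of statistical tests (Section 3). Its behaviour is governed by the effective discount factor
$$\gamma'=\gamma\sqrt{1+\kappa},$$
where $\kappa$ is the model error (Section 4). The loss decays as $n^{-1/2}$ when $\gamma'<1$, and at a slower polynomial rate when $\gamma'>1$. There is no error floor in either case, and we prove matching lower bounds. Section 5 treats online learning.

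The guarantees concern samples. OS-T enumerates pairs of candidates, so it is not computationally efficient for large classes.

## 2 From splitting the Bellman operator to testing value functions

### 2.1 Batch reinforcement learning

The state space $\mathcal X$ and action space $\mathcal A$ are finite, but their sizes do not enter our upper bounds. Let $\gamma\in(0,1)$ and $H=1/(1-\gamma)$. An MDP $M$ assigns to each $(x,a)$ a joint law of the reward and next state $(R,X')\in\{0,1\}\times\mathcal X$. Rewards in $[0,1]$ reduce to this case by randomized rounding.

The true MDP has transition kernel $\mathcal P$, optimal values $V^*$ and $Q^*$, and Bellman optimality operator $T^*$. For $f:\mathcal X\times\mathcal A\to\mathbb R$, let $V_f(x)=\max_af(x,a)$, and let $\pi_f$ be a greedy policy. We write $\mu(v)$ for the mean of $v$ under $\mu$. Given an initial distribution $\nu$, define
$$\mathrm{Loss}(\pi)=\nu(V^*-V^\pi).$$

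The agent has a finite class $\mathcal F\ni Q^*$ and $n$ independent samples $(X_i,A_i,R_i,X_i')$ with $(X_i,A_i)\sim\rho$. It need not know $\rho$. The *concentrability coefficient* of a kernel $\mathcal P'$ is
$$C(\mathcal P')=\sup_{t,\pi,x,a}\frac{\Pr(X_t=x,A_t=a\mid X_0\sim\nu,\pi,\mathcal P')}{\rho(x,a)},$$
where $\pi$ ranges over possibly nonstationary Markov policies.

We use the divergences
$$\chi^2(p\|q)=\sum_y\frac{(p_y-q_y)^2}{q_y},\qquad h^2(p,q)=\sum_y\big(\sqrt{p_y}-\sqrt{q_y}\big)^2 .$$
The total variation distance is at most the Hellinger distance $h$, and $h^2$ is subadditive over product measures.

### 2.2 What a model says about two value functions

A sample gives an unbiased estimate of the residual $f-T^*f$ at one state-action pair. In a large space, pairs do not repeat. The agent therefore sees only averages of the residual, in which positive and negative parts can cancel.

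Splitting $\mathcal P$ into $\hat{\mathcal P}$ and $\mathcal P-\hat{\mathcal P}$ gives, for two functions $f$ and $g$,
$$(f-T^*f)-(g-T^*g)=\big[f-g-\gamma\hat{\mathcal P}(V_f-V_g)\big]-\gamma(\mathcal P-\hat{\mathcal P})(V_f-V_g).$$
The bracket is known, and a bound on the model error bounds the last term. Where the bracket exceeds that bound, we know the sign of the left side and can average without cancellation. Elsewhere, some plausible dynamics explains the difference between $f$ and $g$ by their difference at the next state. That discrepancy is passed forward in time, where it is discounted. OS-T implements this idea with tests that also account for the noise in each sample.

## 3 Operator splitting tournament algorithm

### 3.1 Models and their uncertainty sets

An *uncertainty set* $\mathcal U$ assigns to each $(x,a)$ a nonempty closed convex set $\mathcal U(x,a)$ of next-state distributions. It contains a kernel if it contains each of its rows. It has *radius $\kappa$ around $\hat{\mathcal P}$* if
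$$\chi^2\big(p\,\|\,\hat{\mathcal P}(\cdot|x,a)\big)\le\kappa\qquad\text{for all }(x,a)\text{ and all }p\in\mathcal U(x,a).$$
The largest such set is the $\chi^2$ *ball*. Another example is the *band of width $\tau$*, defined by $e^{-\tau}\hat{\mathcal P}(\cdot|x,a)\le p\le e^{\tau}\hat{\mathcal P}(\cdot|x,a)$.

The algorithm receives a finite list $\mathbb U$ of uncertainty sets, only one of which needs to contain $\mathcal P$. Listing several radii handles an unknown model error. Listing a ball around each member of a model class handles a model that must be learned.

A *candidate* is a pair $c=(f,\mathcal U)\in\mathcal F\times\mathbb U$. At $(x,a)$, it allows the following laws of $(R,X')$:
$$\mathcal S_c(x,a)=\Big\{p:\ \text{the }X'\text{-marginal of }p\text{ is in }\mathcal U(x,a),\quad \mathbb E_p[R+\gamma V_f(X')]=f(x,a)\Big\}.\tag{3.1}$$
We discard a candidate if any of these sets is empty. Choosing one law from each set gives an MDP whose optimal action-value function is $f$. The sets are compact and convex, because the Bellman optimality equation is linear in the dynamics once $f$ is fixed.

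### 3.2 The tournament

Convexity provides one test that works for all the laws a candidate allows.

**Lemma 1.** *Let $\mathcal S,\mathcal S'$ be nonempty compact convex sets of distributions on a finite set, at Hellinger distance $h$ from each other. For every $n\ge1$, there is a function $\psi>0$ with*
$$\max_{q\in\mathcal S'}\mathbb E_q[\psi]\le1-\frac{h^2}2+\frac1n,\qquad\max_{p\in\mathcal S}\mathbb E_p[1/\psi]\le1-\frac{h^2}2+\frac1n .$$

For each pair of candidates and each $(x,a)$, fix such a function $\psi_{c,c'}(x,a,\cdot)$ for $\mathcal S=\mathcal S_c(x,a)$ and $\mathcal S'=\mathcal S_{c'}(x,a)$. We take $\psi_{c',c}=1/\psi_{c,c'}$ and $\psi_{c,c}=1$. Each function solves a convex program and is needed only at sampled pairs.

**Algorithm 1 (OS-T).** The inputs are $\mathcal F$, $\mathbb U$, the samples, and $\delta\in(0,1)$.

1. Set $\Lambda=1+\ln(|\mathcal F||\mathbb U|/\delta)$.
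2. For each pair of candidates, compute the evidence for $c$ against $c'$ after $k\le n$ samples:
$$S_k(c,c')=\sum_{i\le k}\ln\psi_{c,c'}(X_i,A_i,R_i,X_i').$$
3. Say that $c$ *survives* at time $k$ if $S_k(c',c)\le\Lambda$ for every $c'$.
4. Take any survivor $(f,\mathcal U)$ at time $n$. Return the policy $\hat\pi=\pi_f$ and the value estimate $\nu(V_f)$.

**Remark.** Estimation by tests between convex sets is due to Le Cam (1973) and Birgé (1983). Lemma 1 is a form of their test, written as a convex program as in Goldenshluger et al. (2015). The sets (3.1) are value-equivalence classes in the spirit of Grimm et al. (2020), and tournaments between value functions were introduced by Xie and Jiang (2021). Our contribution is to intersect these classes with a model's uncertainty set and to determine the resulting rates. Appendix B gives further comparisons.

## 4 Sample complexity analysis of the operator splitting tournament

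### 4.1 Reduction to a pair of MDPs

For later use, the first result allows adaptive sampling. Given the past, $(X_i,A_i)$ has some law $\rho_i$, and its outcome is drawn from the true MDP. For two MDPs $M_1$ and $M_2$, let $h(x,a)$ be the Hellinger distance between their laws at $(x,a)$.

**Theorem 2.** *Assume that $Q^*\in\mathcal F$, and fix $\mathcal U\in\mathbb U$ containing $\mathcal P$. With probability at least $1-\delta$, the following hold for all $k\le n$. The candidate $(Q^*,\mathcal U)$ survives. For every survivor $(f,\mathcal U')$, there are MDPs $M_1$ and $M_2$ such that*

- *$M_1$ has its kernel in $\mathcal U'$ and has optimal action-value function $f$;*
- *$M_2$ has its kernel in $\mathcal U$ and has optimal action-value function $Q^*$;*
- *$\sum_{i\le k}\rho_i(h^2)\le4\Lambda$.*

The MDP $M_2$ need not approach the true one as $n$ grows. It only has the same optimal values, so OS-T can succeed without identifying the dynamics.

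This already characterizes value estimation. Following Donoho and Liu (1991), let $\Phi(y)$ be the largest difference $|\nu(V_1^*)-\nu(V_2^*)|$ between two MDPs with kernels in $\mathcal U$ and $\rho(h^2)\le y$.

**Corollary 3.** *Fix any $\mathcal U$ and $\rho$. If $\mathcal U$ contains $\mathcal P$ and $Q^*\in\mathcal F$, then OS-T with $\mathbb U=\{\mathcal U\}$ estimates $\nu(V^*)$ within $\Phi(4\Lambda/n)$ with probability at least $1-\delta$. Conversely, every estimator has error at least $\frac12\Phi\big(\frac1{4n}\big)$ with probability at least $1/4$ on some such instance with $|\mathcal F|\le2$.*

Thus, for every uncertainty set, value estimation costs only a factor $O(\Lambda)$ more samples than telling two fully specified MDPs apart.

### 4.2 Effect of model error on the learned policy

Bounding the loss of $\hat\pi$ takes more work, because the policy is executed in the true MDP rather than in $M_2$. The following is our main result.

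**Theorem 4.** *Assume that $Q^*\in\mathcal F$, and that some $\mathcal U\in\mathbb U$ contains $\mathcal P$ and has radius $\kappa$ around a kernel $\hat{\mathcal P}$. Let $\hat C=C(\hat{\mathcal P})$ and $\gamma'=\gamma\sqrt{1+\kappa}$. With probability at least $1-\delta$, the output of OS-T satisfies the following.*

*(a) If $\gamma'<1$, then*
$$\mathrm{Loss}(\hat\pi)\le91\Big(1+\frac{8\kappa}{1-\gamma'}\Big)\sqrt{\frac{\hat C\Lambda}{(1-\gamma')^3\,n}} .$$

*(b) If $\gamma'\ge1$ and $y=4\hat C\Lambda/n\le1$, then for an absolute constant $c_0$,*
$$\mathrm{Loss}(\hat\pi)\le c_0\Big(H\ln\frac ey\Big)^{5/2}y^{\alpha},\qquad\text{where }\alpha=\frac{\ln(1/\gamma)}{\ln(1+\kappa)}.$$

We draw three consequences. First, if $\kappa\le1-\gamma$, then $\gamma'\le\sqrt\gamma$, and so $1-\gamma'\ge(1-\gamma)/2$. A loss of $\varepsilon$ is then reached with
$$n=O\left(\frac{\hat C\,\ln(e|\mathcal F||\mathbb U|/\delta)}{(1-\gamma)^3\,\varepsilon^2}\right).\tag{4.1}$$
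This is the horizon dependence of tabular learning (Azar et al., 2013), with no lower-order term. A model this accurate can still be useless on its own: Appendix A.3 gives one for which planning alone loses $\Omega(H)$.

Second, the algorithm uses $\mathcal U$ but not its centre, so the analysis may choose the centre. A band of width $\tau\le\sqrt{1-\gamma}/3$ that contains $\mathcal P$ has radius $(e^{2\tau}-1)^2\le1-\gamma$ around $\mathcal P$ itself. For such a model, (4.1) holds with the usual coefficient $C(\mathcal P)$ of the true system. This is the setting in which learning without a model is impossible.

Third, the threshold $\gamma'=1$ also appears in OS-VI. Consider policy evaluation, with $\|\cdot\|$ the $L_2$ norm under a stationary distribution of $\hat{\mathcal P}^\pi$. Let $e_k$ be the error of the $k$th iterate, and let $b_k=(I-\gamma\hat{\mathcal P}^\pi)e_k$. The OS-VI update gives $b_{k+1}=\gamma(\mathcal P^\pi-\hat{\mathcal P}^\pi)e_k$. By Cauchy–Schwarz and maximization over $e_k$,
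$$\|b_{k+1}\|^2\le\kappa\big(\gamma^2\|e_k\|^2-\|e_k-b_k\|^2\big)\le\frac{\kappa\gamma^2}{1-\gamma^2}\|b_k\|^2 .$$
The last factor is below one exactly when $\gamma'<1$.

### 4.3 Lower bounds

The next bounds hold even if the learner knows $\rho$ and the rewards, and the data cover the true system as well as the model.

**Theorem 5.** *Let $\gamma\ge1/2$. In each case below, there are a model $\hat{\mathcal P}$, a distribution $\rho$, a class $\mathcal F$, and a family of MDPs with $Q^*\in\mathcal F$ and kernels in the $\chi^2$ ball of radius $\kappa$ around $\hat{\mathcal P}$. Every algorithm with $n$ samples has at least the stated expected loss on some member of the family.*

*(a) Let $C\ge8$, let $d\ge1$ be an integer, and let $n\ge CdH$. We may take $\kappa=Cd/n\le1-\gamma$, $|\mathcal F|=2^d$, and $C(\mathcal P),C(\hat{\mathcal P})\le C$. The loss is $\frac1{256}\sqrt{CdH^3/n}$.*

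*(b) Let $\kappa>0$ and $n\ge1$. We may take $|\mathcal F|=2$ and $C(\mathcal P),C(\hat{\mathcal P})\le14$. The loss is $\frac1{80}p^3Hn^{-\alpha}$, where $\alpha=\ln(1/\gamma)/\ln(1+\kappa)$ and $p=1/\lceil4/\min\{\kappa,1\}\rceil$.*

Part (a) shows that, for one uncertainty set and fixed confidence, (4.1) is optimal in $\hat C$, $\log|\mathcal F|$, $H$ and $\varepsilon$ together. For fixed $\kappa>0$ and $\gamma\ge1/2$, the two parts identify the minimax exponent as $\min\{1/2,\alpha\}$. Taking $\kappa=n$ in part (b) gives a loss that does not decrease with $n$, which recovers the impossibility result of Foster et al. (2022).

## 5 Online operator splitting tournament

Suppose now that the agent collects its own data, in episodes that start from $\nu$. Let $d^\pi$ be the normalized discounted state-action distribution of $\pi$ in the true MDP. The *coverability* of the MDP (Xie et al., 2023) is
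$$C_{\rm cov}=\min_\mu\max_\pi\|d^\pi/\mu\|_\infty ,$$
where $\mu$ ranges over distributions. The agent does not know the minimizer.

**Algorithm 2 (Online OS-T).** For $k=1,\dots,n$:

1. Among the survivors at time $k-1$, choose one whose function $f_k$ maximizes $\nu(V_f)$.
2. Draw $T$ with $\Pr(T=t)=(1-\gamma)\gamma^t$ for $t\ge0$, and run $\pi_k=\pi_{f_k}$ from $\nu$.
3. Record the transition at time $T$ as the $k$th sample.

**Theorem 6.** *Let $q>1$. Assume that $Q^*\in\mathcal F$, and that $\mathbb U$ includes a band of width $\tau\le\sqrt{1-\gamma}/(2q)$ containing $\mathcal P$. With probability at least $1-\delta$,*
$$\frac1n\sum_{k=1}^n\mathrm{Loss}(\pi_k)\le2H^2\left(\frac{2C_{\rm cov}(4\Lambda+C_{\rm cov})\ln(n+1)}{n}\right)^{\frac12(1-1/q)^2}.$$

For fixed $q$, the number of episodes needed for an average loss of $\varepsilon$ is polynomial in $C_{\rm cov}$, $H$, $\Lambda$ and $1/\varepsilon$. The required model accuracy does not depend on $\varepsilon$. We do not claim that this online rate is optimal.

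## 6 Conclusion

A wrong model can make learning from realizability possible, without biasing the result. A $\chi^2$ error of $1-\gamma$ per step already gives the optimal sample complexity. Every finite error gives a polynomial rate, whose exponent changes at $\gamma\sqrt{1+\kappa}=1$.

Three questions remain. The first is whether an algorithm based on regression, as OS-Dyna is, can attain these rates. The second is what can be achieved when the model error is bounded only on average over states. The third is the optimal online rate.

## A Proofs

### A.1 Basic properties of the tournament

**Proof of Lemma 1.** For $\psi$ with values in $[1/n,n]$, let
$$G(\psi;p,q)=\tfrac12\sum_y\big(q_y\psi_y+p_y/\psi_y\big).$$
This is continuous, convex in $\psi$, and linear in $(p,q)$. For fixed $(p,q)$, clip $\sqrt{p_y/q_y}$ to $[1/n,n]$, taking any value when $p_y=q_y=0$. With this choice, outcome $y$ contributes at most $\sqrt{p_yq_y}+(p_y+q_y)/(2n)$. Hence $\min_\psi G\le1-h^2/2+1/n$ on $\mathcal S\times\mathcal S'$.

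By the minimax theorem, a single $\psi$ satisfies $(a+b)/2\le1-h^2/2+1/n$, where $a=\max_q\mathbb E_q[\psi]$ and $b=\max_p\mathbb E_p[1/\psi]$. Multiplying $\psi$ by $\sqrt{b/a}$ makes both maxima equal to $\sqrt{ab}\le(a+b)/2$. ∎

**Proof of Theorem 2.** Let $c^*=(Q^*,\mathcal U)$. The true law at $(x,a)$ belongs to $\mathcal S_{c^*}(x,a)$. For a candidate $c$, let $h_c(x,a)$ be the Hellinger distance between $\mathcal S_c(x,a)$ and $\mathcal S_{c^*}(x,a)$. By Lemma 1 and $1+u\le e^u$,
$$\exp\Big(S_k(c,c^*)+\tfrac12\sum_{i\le k}\rho_i(h_c^2)-\tfrac kn\Big)$$
is a nonnegative supermartingale that starts at one. Ville's inequality and a union bound give, with probability at least $1-\delta$,
$$S_k(c,c^*)+\tfrac12\sum_{i\le k}\rho_i(h_c^2)\le\Lambda\qquad\text{for all }c\text{ and all }k\le n.$$
In particular, $c^*$ survives. If $c$ survives, then $S_k(c,c^*)=-S_k(c^*,c)\ge-\Lambda$, so $\sum_{i\le k}\rho_i(h_c^2)\le4\Lambda$. Define $M_1$ and $M_2$ by choosing a closest pair of laws in $\mathcal S_c(x,a)\times\mathcal S_{c^*}(x,a)$ at each $(x,a)$. ∎

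**Proof of Corollary 3.** The upper bound follows from Theorem 2 and the definition of $\Phi$. For the lower bound, take two MDPs attaining $\Phi(1/(4n))$, which exist by compactness. Let $\mathcal F$ consist of their optimal action-value functions. The two laws of the $n$ samples have $h^2\le1/4$, and hence total variation distance at most $1/2$. No estimate is strictly within $\frac12\Phi(1/(4n))$ of both values, so the two failure probabilities sum to at least $1/2$. ∎

### A.2 Proofs for the loss of the learned policy

Let $K=1+\kappa$, and let $\hat{\mathbb E}$ denote expectation under $\hat{\mathcal P}$. If $\chi^2(p\|\hat p)\le\kappa$, Cauchy–Schwarz gives
$$|p(v)-\hat p(v)|\le\sqrt{\kappa\,\mathrm{Var}_{\hat p}(v)},\qquad p(v)^2\le K\,\hat p(v^2).\tag{A.1}$$
If every row of a kernel satisfies this bound, the likelihood ratio $L_t$ of its first $t$ transitions is a martingale under $\hat{\mathcal P}$, and $\hat{\mathbb E}L_t^2\le K^t$.

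The first lemma compares $M_1$ and $M_2$ using only their distance along trajectories of the model.

**Lemma 7.** *Suppose that the kernel of $M_2$ lies in the $\chi^2$ ball of radius $\kappa$ around $\hat{\mathcal P}$. Let*
$$G_t(x)=\max_\pi\hat{\mathbb E}^\pi\Big[\sum_{j\le t}h^2(X_j,A_j)\,\Big|\,X_0=x\Big],$$
*where the maximum is over Markov policies. Then every deterministic stationary policy $\pi$ satisfies*
$$|V_1^\pi-V_2^\pi|\le D:=\sum_{t\ge0}\gamma^t\min\Big\{1,\sqrt{8K^tG_t}\Big\}.$$

**Proof.** Run $\pi$ from $x$ in $M_2$, with expectation $\mathbb E_2$. Let $\xi_t$ be the probability of $(R_t,X_{t+1})$ given $(X_t,A_t)$ under $M_1$, divided by that under $M_2$. Write $h_t=h(X_t,A_t)$. Define
$$Y_0=1,\qquad Y_{t+1}=\min\{1,Y_t\sqrt{\xi_t}\}.$$
Then $Y_{t+1}^2\le\min\{1,\xi_0\cdots\xi_t\}$. The total variation distance between the two trajectory laws through $(R_t,X_{t+1})$ is therefore
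$$\mathrm{TV}_t=\mathbb E_2(1-\xi_0\cdots\xi_t)_+\le2\,\mathbb E_2(1-Y_{t+1}).$$

Given the history through $(X_t,A_t)$, the mean of $\sqrt{\xi_t}$ is $1-h_t^2/2$ and the mean of $\xi_t$ is at most one. Since $(1-Y_{t+1})^2\le(1-Y_t\sqrt{\xi_t})^2$, the conditional mean of $(1-Y_{t+1})^2$ is at most $(1-Y_t)^2+h_t^2$.

Let $L_t$ be the likelihood ratio of $(X_0,\dots,X_t)$ under $M_2$ relative to $\hat{\mathcal P}$, and let $L_t^*=\max_{j\le t}L_j$. This maximum is nondecreasing and is known at time $t$. Induction gives
$$\mathbb E_2\frac{(1-Y_{t+1})^2}{L_t^*}\le\sum_{j\le t}\mathbb E_2\frac{h_j^2}{L_j}\le\sum_{j\le t}\hat{\mathbb E}h_j^2\le G_t(x).$$
By Cauchy–Schwarz and Doob's inequality, $\mathbb E_2L_t^*=\hat{\mathbb E}[L_tL_t^*]\le2\hat{\mathbb E}L_t^2\le2K^t$. Another use of Cauchy–Schwarz yields $\mathrm{TV}_t\le\sqrt{8K^tG_t(x)}$. The expected rewards at time $t$ differ by at most $\mathrm{TV}_t\le1$, and summing over $t$ proves the lemma. ∎

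The second lemma transfers a cumulative cost from one kernel in the ball to another.

**Lemma 8.** *Let $P,P_2,\hat P$ be stochastic matrices, with each row of $P$ and $P_2$ within $\chi^2$ divergence $\kappa$ of the corresponding row of $\hat P$. Assume that $\theta=1-\gamma'>0$. Let $\Delta\ge0$ and $W=(I-\gamma P_2)^{-1}\Delta$. If a function $U$ satisfies $W^2\le U$ and $\gamma'\hat PU\le U$, then*
$$(I-\gamma P)^{-1}\Delta\le4(1+8\kappa/\theta)\sqrt U .$$

**Proof.** If $\kappa=0$, then $P=P_2$ and the claim is immediate. Assume that $\kappa>0$. We may also assume that $U>0$, by adding a positive constant and letting it tend to zero. Define
$$\lambda=4\sqrt{\kappa/\theta},\qquad B=(1+\lambda^2)U,\qquad Z=B-W^2 .$$
Then $0<Z\le B$ and $0\le W\le\sqrt Z/\lambda$. We show that $\Psi=3W+2\lambda\sqrt Z$ satisfies $(I-\gamma P)\Psi\ge\Delta$.

Let $m=\gamma\hat PW$ and $s=\gamma\big(\hat P(W^2)-(\hat PW)^2\big)^{1/2}$. From $W=\Delta+\gamma P_2W$ and (A.1),
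$$W-m\le\Delta+\sqrt\kappa\,s,\qquad W-\gamma PW\ge\Delta-2\sqrt\kappa\,s.\tag{A.2}$$
Using (A.1), $K\ge1$ and $\gamma'\hat PB\le B$, we get
$$(\gamma P\sqrt Z)^2\le\gamma^2K\hat PZ\le\gamma'B-m^2-s^2=Z+(W^2-m^2)-(\theta B+s^2).$$
The two parenthesized terms satisfy
$$W^2-m^2\le2W(W-m)\le\frac{2\sqrt Z}\lambda\big(\Delta+\sqrt\kappa\,s\big),\qquad\theta B+s^2\ge2s\sqrt{\theta Z}=\frac{2\sqrt Z}\lambda\,4\sqrt\kappa\,s .$$
The concavity bound $\sqrt{Z+u}\le\sqrt Z+u/(2\sqrt Z)$ now gives
$$\gamma P\sqrt Z\le\sqrt Z+\big(\Delta-3\sqrt\kappa\,s\big)/\lambda.$$
Together with (A.2), this yields
$$(I-\gamma P)\Psi\ge3\big(\Delta-2\sqrt\kappa\,s\big)-2\big(\Delta-3\sqrt\kappa\,s\big)=\Delta .$$
Since $(I-\gamma P)^{-1}$ is nonnegative, $(I-\gamma P)^{-1}\Delta\le\Psi$. Finally,
$$\Psi\le\big(3+2\lambda\sqrt{1+\lambda^2}\big)\sqrt U\le(4+2\lambda^2)\sqrt U=4(1+8\kappa/\theta)\sqrt U .\qquad∎$$

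**Proof of Theorem 4.** Take $M_1$ and $M_2$ from Theorem 2, and let $y=4\hat C\Lambda/n$. Under any Markov policy started from $\nu$,
$$\hat{\mathbb E}\,h^2(X_t,A_t)\le\hat C\rho(h^2)\le y\qquad\text{for all }t.\tag{A.3}$$
Let $P,P_2,\hat P$ be the transition matrices of $\hat\pi$ in the true MDP, in $M_2$, and in the model. Let $\Delta(x)=V^*(x)-Q^*(x,\hat\pi(x))\ge0$. The true MDP and $M_2$ have the same $Q^*$, so
$$V^*-V^{\hat\pi}=(I-\gamma P)^{-1}\Delta,\qquad W:=V^*-V_2^{\hat\pi}=(I-\gamma P_2)^{-1}\Delta .\tag{A.4}$$
The policy $\hat\pi$ is optimal in $M_1$. Applying Lemma 7 to $\hat\pi$ and to an optimal policy of $M_2$ gives $\Delta\le W\le2D$.

*Part (a).* Let $\Gamma$ be the optimal value function for dynamics $\hat{\mathcal P}$, reward $h^2$ and discount $\gamma'$. With $\theta=1-\gamma'$, we have
$$\gamma'\hat P\Gamma\le\Gamma,\qquad G_t\le(\gamma')^{-t}\,\Gamma,\qquad\nu(\Gamma)\le y/\theta,$$
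where the last bound uses (A.3). Hence
$$D\le\sqrt{8\Gamma}\sum_{t\ge0}(\gamma')^{t/2}\le2\sqrt{8\Gamma}/\theta.$$
Lemma 8 applies with $U=128\,\Gamma/\theta^2$. By Jensen's inequality,
$$\mathrm{Loss}(\hat\pi)\le4(1+8\kappa/\theta)\sqrt{128\,y/\theta^3}.$$
This proves (a), since $4\sqrt{512}<91$.

*Part (b).* Let $\mathbb E$ refer to $\hat\pi$ in the true MDP. By (A.4) and $\Delta\le2D$,
$$\mathrm{Loss}(\hat\pi)\le2\sum_{j,t\ge0}\gamma^{j+t}\min\Big\{1,\ \sqrt{8K^t}\;\mathbb E\sqrt{G_t(X_j)}\Big\}.$$
Following $\hat\pi$ for $j$ steps, and then a policy that attains $G_t$ at every state, is a Markov policy. Cauchy–Schwarz and (A.3) therefore give
$$\mathbb E\sqrt{G_t(X_j)}\le\sqrt{K^j\,\hat{\mathbb E}G_t(X_j)}\le\sqrt{K^j(t+1)y}.$$
As $\gamma'\ge1$, we have $\alpha\le1/2$, and so $\min\{1,\sqrt u\}\le\min\{1,u^\alpha\}$. Also $K^\alpha=1/\gamma$. Grouping the terms by $m=j+t$ yields
$$\mathrm{Loss}(\hat\pi)\le2\sqrt8\sum_{m\ge0}(m+1)^{3/2}\min\{\gamma^m,y^\alpha\}.$$
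Split the sum at $m_0=\lceil H\ln(1/y)\rceil$, where $\gamma^{m_0}\le y\le y^\alpha$. The sum is $O\big(y^\alpha(m_0^{5/2}+Hm_0^{3/2}+H^{5/2})\big)$, which proves (b). ∎

### A.3 Proofs of the lower bounds

Both constructions have actions $\{0,1\}$, which differ only at initial states.

**Proof of Theorem 5(a).** We adapt the construction of Azar et al. (2013). Let $b=\frac18\sqrt{CdH/n}\le\frac18$, and index the MDPs by $\sigma\in\{0,1\}^d$.

The initial state $i$ is uniform on $\{1,\dots,d\}$. Action $a$ pays zero and leads to the state $(i,a)$. That state pays one per step until it falls into an absorbing state with reward zero. The probability of falling is $(1-b)/H$ if $a=\sigma_i$, and $(1+b)/H$ otherwise. The model uses $1/H$, so its $\chi^2$ error is $b^2/(\gamma H)\le Cd/n$. The class $\mathcal F$ consists of the $2^d$ optimal action-value functions.

Let $\rho$ give mass $1/(Cd)$ to each of the $6d$ nonabsorbing pairs, and divide the rest equally between the two absorbing pairs. Both concentrability coefficients are at most $C$. The wrong action at $i$ loses
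$$\frac{\gamma H}{1+\gamma(1-b)}-\frac{\gamma H}{1+\gamma(1+b)}\ge\frac{Hb}8 .$$

Flipping $\sigma_i$ changes four pairs, each by $h^2\le4b^2/H$. The two laws of the data thus have $h^2\le16nb^2/(CdH)=1/4$, and total variation distance at most $1/2$. For uniform $\sigma$, the action at each $i$ is therefore wrong with probability at least $1/4$. The expected loss is at least $Hb/32$, as claimed. ∎

With $b=1/2$, the same model has $\chi^2$ error at most $1-\gamma$. Any policy computed from the model alone then has expected loss at least $H/32$ for uniform $\sigma$.

**Proof of Theorem 5(b).** We use a hidden subset, as in Foster et al. (2022), to move all information about the optimal action to the end of a chain. Let $K=1+\kappa$ and $T=\lceil\ln n/\ln K\rceil$. Choose $N\ge40n^2/p$ with $pN$ an integer.

*The MDPs.* The states are an initial state $s$, middle states $1,\dots,N$, chain states $z_0,\dots,z_T$, and absorbing states $+$ and $-$. The absorbing states pay one and zero, respectively. Every other state pays an independent fair coin. Let $B_u$ put mass $(1\pm u)/2$ on the state $\pm$.

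An MDP is indexed by $\sigma\in\{-1,1\}$ and a set $I$ of $pN$ middle states. With $u=\sigma p\gamma^{T+1}$, the next-state laws are as follows.

| From | True MDP | Model |
|---|---|---|
| $s$, action 0 | $B_0$ | $B_0$ |
| $s$, action 1 | uniform on middle states outside $I$ | uniform on middle states |
| middle state in $I$ | $p\,\delta_{z_0}+(1-p)B_{-pu}$ | $p\,\delta_{z_0}+(1-p)B_0$ |
| middle state outside $I$ | $B_{p^2u}$ | $p\,\delta_{z_0}+(1-p)B_0$ |
| $z_t$ with $t<T$ | $\delta_{z_{t+1}}$ | $K^{-1}\delta_{z_{t+1}}+(1-K^{-1})B_0$ |
| $z_T$ | $B_{\sigma p}$ | $B_0$ |

The $\chi^2$ error equals $\kappa$ in the fifth row. In the other rows it is at most $2p/(1-p)\le\kappa$.

*Realizability.* Subtract $H/2$ from all values. A draw from $B_v$ then has expected value $vH/2$, and $z_0$ has value $uH/2$. Since $pu-(1-p)pu=p^2u$, every middle state has value $\gamma p^2uH/2$. Thus $Q^*$ depends on $\sigma$ but not on $I$, and $\mathcal F$ needs two functions. The sign $\sigma$ determines the optimal action at $s$, and the wrong action loses
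$$\gamma^{T+3}p^3H/2\ \ge\ \gamma^4p^3Hn^{-\alpha}/2 .$$

*Coverage.* Under $\rho$, the action is uniform. The state $s$, the state $+$, and the middle layer each have mass $1/5$, spread uniformly within the layer. The state $z_t$ has mass $pK^{-t}/5$. These chain masses sum to at most $pK/(5\kappa)\le1/10$, and the state $-$ gets the remainder.

The model reaches $z_t$ with probability at most $pK^{-t}$, so $C(\hat{\mathcal P})\le10$. The true MDP never reaches the chain from $s$, so $C(\mathcal P)\le10/(1-p)\le14$.

*Indistinguishability.* Draw $I$ uniformly at random, and first erase the labels of the middle states from the data. A sample from the middle layer moves to $z_0$ with probability $p^2$. It moves to $+$ and $-$ with equal probabilities, because
$$p(1-p)(-pu)+(1-p)p^2u=0.$$
So only the samples at $z_T$ depend on $\sigma$. The probability that there is such a sample is at most $npK^{-T}/5\le1/20$.

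Each sample mentions at most one middle state. Condition on the erased data and on which of the mentioned states lie in $I$. Two labels coincide with probability at most $n^2/(pN)\le1/40$. Given that the labels are distinct, symmetry makes them a uniformly random tuple of distinct labels, whatever $\sigma$ is. The two laws of the full data thus have total variation distance at most $1/20+2/40=1/10$.

For uniform $\sigma$, every algorithm takes the wrong action with probability at least $0.45$. As $\gamma\ge1/2$, its expected loss is at least $p^3Hn^{-\alpha}/80$. ∎

### A.4 Proof for the online algorithm

**Proof of Theorem 6.** Work on the event of Theorem 2, with $\mathcal U$ the given band and $\rho_k=d^{\pi_k}$. Let $M_1$ and $M_2$ be the MDPs for the survivor chosen in episode $k$, and let $v_k=\min\{1,h\}$. Then
$$\sum_{i<k}\rho_i(v_k^2)\le4\Lambda.\tag{A.5}$$

*Optimism.* Let $d_2$ be the normalized discounted distribution of $\pi_k$ in $M_2$, and let $g=(V^*-Q^*)/H\in[0,1]$. The true candidate survives, so $\nu(V^*)\le\nu(V_{f_k})=\nu(V_1^{\pi_k})$. Therefore
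$$H^2d_2(g)=\nu(V^*-V_2^{\pi_k})\le\nu(V_1^{\pi_k}-V_2^{\pi_k})\le H^2d_2(v_k).\tag{A.6}$$
For the last step, the difference of values is $H$ times the $d_2$-average of the difference between the means of $R+\gamma V_1^{\pi_k}(X')$ under $M_1$ and $M_2$. This variable lies in $[0,H]$, and $v_k$ bounds the total variation distance.

*Change of measure.* The one-step log-likelihood ratio between the kernels of $M_2$ and the true MDP lies in $[-2\tau,2\tau]$. In either direction, it has nonpositive mean under the kernel in the denominator. Hoeffding's lemma bounds the $q$th moment of the ratio by $e^{2q^2\tau^2}\le\gamma^{-1/2}$.

The trajectory ratio up to the independent geometric time $T$ thus has $q$th moment at most $(1-\gamma)\sum_t\gamma^{t/2}\le2$. By Hölder's inequality, every $v$ with values in $[0,1]$ satisfies
$$\rho_k(v)\le2^{1/q}d_2(v)^{1-1/q},\qquad d_2(v)\le2^{1/q}\rho_k(v)^{1-1/q}.$$
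Combining these bounds with (A.6) gives
$$\mathrm{Loss}(\pi_k)=H^2\rho_k(g)\le2H^2\rho_k(v_k)^{(1-1/q)^2}.\tag{A.7}$$

*Summing over episodes.* We use the potential argument of Xie et al. (2023). Write $C=C_{\rm cov}$, let $\mu$ attain it, and put $\tilde\rho_k=C\mu+\sum_{i<k}\rho_i$. All sums below are over the support of $\mu$. By (A.5) and Cauchy–Schwarz,
$$\rho_k(v_k)^2\le(4\Lambda+C)\sum_{x,a}\frac{\rho_k(x,a)^2}{\tilde\rho_k(x,a)} .$$
We have $\rho_k\le C\mu\le\tilde\rho_k$, and $u\le2\ln(1+u)$ on $[0,1]$. Hence, pointwise,
$$\sum_{k=1}^n\frac{\rho_k^2}{\tilde\rho_k}\le2C\mu\sum_{k=1}^n\ln\frac{\tilde\rho_{k+1}}{\tilde\rho_k}\le2C\mu\ln(n+1).$$
It follows that $\sum_k\rho_k(v_k)^2\le2C(4\Lambda+C)\ln(n+1)$. Averaging (A.7) and applying Jensen's inequality proves the theorem. ∎

## B Extended related work

### B.1 Learning with an approximate model

The weighted-norm analysis of Rakhsha et al. (2022) also uses a $\chi^2$ model error and a concentration coefficient of the model. Their error is averaged over states, which is a weaker requirement than ours. Their coefficient, however, grows with $|\mathcal X|$, because a discounted trajectory has an atom at its starting state. They also take the statistical and approximation errors of each iteration as given.

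MoCoVI (Rakhsha et al., 2024) corrects the model using past value functions. Implicit-Euler value iteration (De La Vega and Farahmand, 2026) converges for every model when queries are exact, and its sample-based variant is evaluated empirically. Hemo et al. (2026) use a simulator to build control variates. Wagenmaker et al. (2024) transfer exploration policies from a simulator in low-rank MDPs, assuming Bellman completeness. To our knowledge, no earlier work shows that a wrong model can replace completeness, or gives the minimax rate as a function of its error.

### B.2 Learning without Bellman completeness

Fitted value iteration needs $\mathcal F$ to be nearly closed under the Bellman operator (Munos and Szepesvári, 2008; Chen and Jiang, 2019). Alternatives assume a class that represents the true dynamics (Chen and Jiang, 2019) or the true density ratios (Xie and Jiang, 2020). A fixed violation of any of these assumptions leaves a term in the bound that does not vanish with $n$.

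The tournament of Xie and Jiang (2021) needs only realizability and has an $\varepsilon^{-4}$ sample bound. It requires every next-state distribution to have bounded density relative to the data. Theorem 4 imposes no such condition, and it allows nearly deterministic dynamics. Jia et al. (2024) relate the hardness of policy evaluation to the coverage of an aggregated MDP. Our $M_2$ plays a similar role, and the uncertainty set is what keeps it covered.

Online, Xie et al. (2023) combine coverability with completeness, and Mhammedi et al. (2024) replace completeness by resets to visited states. Theorem 6 uses an approximate model instead. Chen and Rakhlin (2025) and Liu et al. (2025) also group models into sets and pay only for the number of sets, in general frameworks for interactive decision making.
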